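# PARTIALLY-FINITE PROGRAMMING AND THE DIMENSION OF THE SET OF MOMENTS WITH NO MAXIMUM ENTROPY ESTIMATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borwein and Lewis showed that a best entropy estimation problem is solvable for all admissible moment vectors exactly when their Integrability Condition holds. This paper measures the set of unsolvable moment vectors when the condition fails. For an entropy of Legendre type on a σ-finite measure space, under a dual constraint qualification, the topological dimension of this set is computed exactly from the multipliers that violate the condition. A necessary and sufficient condition for existence on a dense open set follows. The same formula is shown to be false for Hausdorff dimension. However, for entropies of Burg type, trigonometric moments whose frequencies contain zero and generate the integer lattice, and no linear term in the objective, both the topological and the Hausdorff codimension are shown to equal those of an explicit subset of the torus. This holds for every finite prior of full support, and extends to compact homogeneous spaces. In particular, whatever the prior, the Burg estimate for such moments exists on a dense open set in dimensions one and two, and fails to exist on a set of positive measure in higher dimensions.

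**Key words.** convex analysis, duality, existence, Hausdorff dimension, maximum entropy method, moment problem, partially finite program, spectral estimation, topological dimension

**AMS subject classifications.** primary 90C25, 49J45; secondary 28A78, 44A60, 54F45

## 1. Introduction: The failure of best entropy estimation.

An unknown density is often estimated from finitely many moments $b_1,\dots,b_n$ by solving

$$\text{minimize}\quad\int_S[\phi(x)+z_0x]\,d\rho\quad\text{subject to}\quad\int_S a_ix\,d\rho=b_i\quad(i=1,\dots,n).\tag{1.1}$$

Here $\phi$ is a convex function, such as the Boltzmann–Shannon entropy $u\log u$ or the Burg entropy $-\log u$. The measure $\rho$ and the function $z_0$ carry prior information. The infimum need not be attained, even when $b$ is *admissible*, that is, interior to the set of moment vectors of densities with finite objective value. We call the set $X$ of admissible $b$ with no optimal solution the *exceptional set*.

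Borwein and Lewis [1] determined when $X$ is empty, for continuous data on a compact space. Let $D$ be the closure of the domain of the dual objective. Let $\Gamma$ consist of the multipliers on the boundary of $D$ for which the formal solution of (1.1) is integrable. Their Integrability Condition says that $\Gamma=\emptyset$. For $\phi$ of Legendre type, and under a dual constraint qualification, they proved that $X=\emptyset$ if and only if $\Gamma=\emptyset$ [1, Thms. 4.1 and 4.3]. They verified the condition for the Burg entropy and trigonometric moments in dimensions one and two, provided that $\rho$ dominates a positive multiple of Lebesgue measure [1, Thm. 4.12].

Much of the later work decides existence for an individual $b$ under weaker hypotheses; see Léonard [16] and Csiszár and Matúš [3]. In spectral estimation, Karlsson, Lindquist, and Ringh [15], [18] describe the singular part that appears when the condition fails, allowing priors with zeros. In [23] this part is removed by changing the entropy. The work closest to ours comes from kinetic theory and concerns the Boltzmann–Shannon entropy on unbounded domains. Junk [13], [14] described $X$ when a single moment function dominates the others at infinity. Hauck, Levermore, and Tits [11] showed that for polynomial moments $X$ is a union of convex cones, and that under additional smoothness assumptions it is small in both the topological and the measure-theoretic sense.

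We determine the dimension of $X$ with no smoothness assumption on $\Gamma$ or on the map from multipliers to moments. Let $\Gamma_k$ be the set of points of $\Gamma$ at which the normal cone to $D$ has dimension at least $k$. For $\phi$ of Legendre type, on any σ-finite measure space and under a dual constraint qualification, Theorem 4.1 states that the topological dimension of $X$ is

$$\dim X=\max\{k+\dim\Gamma_k\mid k\ge1,\ \Gamma_k\neq\emptyset\}.\tag{1.2}$$

The characterization in [1] is the case where both sides equal $-1$. At the other extreme, (1.2) tells us exactly when (1.1) is solvable for a dense open set of admissible $b$.

Hausdorff dimension behaves differently. We construct two Burg problems with the same $D$ and $\Gamma$ whose exceptional sets have different Hausdorff dimensions. For continuous data on a compact space, and entropies satisfying a growth condition modelled on the Burg entropy, we prove upper and lower bounds (Theorem 4.5). These bounds lead to an exact answer in the periodic case (Theorem 4.8). For example, take the Burg entropy on the $m$-dimensional torus, with $z_0=0$ and frequencies that contain $0$ and generate $\mathbb Z^m$. For any finite $\rho$ of full support put

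$$T=\Big\{t\ \Big|\ \int\frac{d\rho(s)}{d(s,t)^2}<\infty\Big\}.$$

Then $X$ is empty if and only if $T$ is, and otherwise

$$\dim X=n-m+\dim T,\qquad\dim_HX=n-m+\dim_HT.\tag{1.3}$$

It follows that for $m\le2$ generic existence needs no lower bound on the prior, while for $m\geq3$ no prior gives existence almost everywhere.

Several ingredients are borrowed. The duality in §3 is essentially known [1], [3], [11], [14], and is included to fix the hypotheses. When $m=1$ the integral defining $T$ is familiar from the theory of rank-one perturbations [21]. Our Baire category argument in §5 parallels one in [5], and Lemma 4.4 has a one-dimensional analogue in the estimates for Borel transforms in [4].

## 2. Preliminaries.

Our convex analysis follows [19]. We write $\mathbb B$ for the closed Euclidean unit ball, $N_D(\lambda)$ for the normal cone to $D$ at $\lambda$, and $\pi_W$ for the orthogonal projection onto a subspace $W$. Covering dimension is denoted by $\dim$, with $\dim\emptyset=-1$; for convex sets it is the usual dimension. Hausdorff measure and dimension are denoted by $\mathcal H^d$ and $\dim_H$. Manifolds are second countable and have no boundary.

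We need four classical facts. For (i) see [7]. Part (ii) is due to Hurewicz [12], and (iii) to Vaĭnšteĭn and Sklyarenko (see [7, §4.3] and [22]). Part (iv) follows from Eilenberg's inequality [9, 2.10.25].

**THEOREM 2.1.** *The following hold for subsets of Euclidean spaces.*

(i) *Covering dimension is monotone under inclusion. The dimension of a countable union of compact sets is the largest of their dimensions. A subset of $\mathbb R^n$ has dimension $n$ if and only if it has an interior point.*

(ii) *If $C$ is compact and nonempty, then $\dim(C\times[0,1]^k)=\dim C+k$.*

(iii) *Let $f$ be continuous on a nonempty compact set $K$, and let $E_k=\{y\mid\dim f^{-1}(y)\ge k\}$. Then $\dim K\le\max\{k+\dim E_k\mid k\ge0,\ E_k\ne\emptyset\}$.*

(iv) *Let $k,d\ge0$, let $f$ be locally Lipschitz on $E$, and suppose $\mathcal H^{k+d}(E)=0$. Then $\mathcal H^k(f^{-1}(y))=0$ for $\mathcal H^d$-almost every $y$.*

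The next lemma is an application of the approximate selection technique of Cellina [2].

**LEMMA 2.2.** *Let $K\subset\mathbb R^n$ be compact, and let $f$ be a continuous map from an open neighbourhood of $K$ into a Euclidean space. If every set $K\cap f^{-1}(y)$ is convex, then $\dim f(K)\le\dim K$.*

*Proof.* Let $d=\dim K$ and $\varepsilon>0$. Cover $K$ by finitely many open subsets $O_i$ of the domain of $f$, with $\operatorname{diam}f(O_i)<\varepsilon$, so that no point lies in more than $d+1$ of them. Such a cover is obtained by slightly enlarging a fine closed cover of $K$ with the same property.

For $\eta>0$ take a finite partition of unity $(\chi_j)$ on $f(K)$ whose supports have diameter less than $\eta$. Choose $b_j\in K$ with $f(b_j)\in\operatorname{supp}\chi_j$, and put $e_\eta=\sum_j\chi_jb_j$.

Suppose $\eta_r\to0$ and $y_r\to y$ in $f(K)$. By compactness, the points $b_j$ that contribute to $e_{\eta_r}(y_r)$ eventually lie in any given neighbourhood of the convex set $K\cap f^{-1}(y)$. Hence every cluster point of $e_{\eta_r}(y_r)$ lies in this set. It follows that, for small $\eta$, the map $e_\eta$ takes $f(K)$ into $\bigcup O_i$ and satisfies $|f(e_\eta(y))-y|<\varepsilon$ for all $y\in f(K)$.

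The sets $e_\eta^{-1}(O_i)$ then form an open cover of $f(K)$, with diameters at most $3\varepsilon$, and no point lies in more than $d+1$ of them. Since $\varepsilon$ was arbitrary, $\dim f(K)\le d$. □

The following terminology lets us treat both kinds of codimension together.

**DEFINITION 2.3.** Let $c\ge0$, and let $E$ be a subset of a $k$-dimensional $C^1$ manifold $M$. We call $E$ *topologically $c$-thin* in $M$ if $E=\emptyset$ or $\dim E<k-c$. We call it *metrically $c$-thin* in $M$ if $E=\emptyset$, or if $c\le k$ and $\mathcal H^{k-c}(E)=0$.

Each property passes to subsets, and to countable unions of σ-compact sets.

**LEMMA 2.4.** *Let $F:M\to M'$ be a surjective $C^1$ submersion, and let $E\subset M'$ be σ-compact. In either sense, $E$ is $c$-thin in $M'$ if and only if $F^{-1}(E)$ is $c$-thin in $M$.*

*Proof.* In local coordinates $F$ is a projection, so it suffices to compare a nonempty σ-compact $E\subset\mathbb R^k$ with $E\times(0,1)^l$. The topological case follows from Theorem 2.1(i) and (ii).

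In the metric case, if $c>k$ then neither set is thin, since the product contains an $l$-dimensional cube. Let $c\le k$. If the product is thin, so is $E$, by Theorem 2.1(iv). Conversely, if $U$ has diameter at most $r\le1$, then $U\times(0,1)^l$ is covered by $O(r^{-l})$ sets of diameter $O(r)$. Thus $\mathcal H^{k-c}(E)=0$ implies $\mathcal H^{k+l-c}(E\times(0,1)^l)=0$. □

## 3. Duality and the exceptional set.

Throughout, $(S,\rho)$ is a σ-finite measure space, and $a=(a_1,\dots,a_n):S\to\mathbb R^n$ and $z_0:S\to\mathbb R$ are measurable. The $a_i$ are linearly independent modulo null sets, as can be arranged by deleting redundant constraints.

The closed proper convex function $\phi$ is of *Legendre type*: it is essentially smooth and essentially strictly convex. Its conjugate $\psi=\phi^*$ is then of the same type [19, Thm. 26.5]. We write $(p,q)=\operatorname{int}\operatorname{dom}\psi$ and $g=\psi'$. Thus $g$ is continuous and strictly increasing on $(p,q)$, and $|g|\to\infty$ at any finite endpoint.

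The primal problem is

$$V(b)=\inf\Big\{\int_S[\phi(x)+z_0x]\,d\rho\ \Big|\ x\text{ measurable},\ |a|x\in L_1(\rho),\ \int_Sax\,d\rho=b\Big\}.\tag{$P_b$}$$

For $\lambda\in\mathbb R^n$ put $z_\lambda=\lambda^Ta-z_0$. Let $\Lambda$ be the set of $\lambda$ such that $z_\lambda\in(p,q)$ almost everywhere and both $\psi(z_\lambda)$ and $|a|g(z_\lambda)$ are integrable. We assume the following from now on.

**Dual Constraint Qualification.** The set $\Lambda$ has nonempty interior.

Fix $\hat\lambda\in\Lambda$, and write $\hat z=z_{\hat\lambda}$ and $\hat x=g(\hat z)$. The inequalities

$$\phi(x)+z_0x\ge(\hat\lambda^Ta)x-\psi(\hat z),\qquad\psi(z_\lambda)\ge\psi(\hat z)+(\lambda-\hat\lambda)^Ta\,\hat x$$

show that the primal objective and the function

$$\Psi(\lambda)=\int_S\psi(z_\lambda)\,d\rho$$

are well defined, with values in $(-\infty,+\infty]$. The dual problem is to maximize $b^T\lambda-\Psi(\lambda)$. We set

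$$D=\operatorname{cl}\operatorname{dom}\Psi,\qquad\Gamma=\Lambda\cap\operatorname{bd}D,\qquad G(\lambda)=\int_Sa\,g(z_\lambda)\,d\rho\quad(\lambda\in\Lambda).$$

**LEMMA 3.1.** *The function $\Psi$ is closed, proper, and strictly convex on its domain. Its subdifferential is $\partial\Psi(\lambda)=G(\lambda)+N_D(\lambda)$ for $\lambda\in\Lambda$, and is empty for $\lambda\notin\Lambda$.*

*Proof.* Closedness follows from Fatou's lemma and the minorant above. Strict convexity follows from that of $\psi$ and the independence of the $a_i$.

For $\lambda,\mu\in\operatorname{dom}\Psi$, monotone convergence of difference quotients gives

$$\Psi'(\lambda;\mu-\lambda)=\int_S\psi'(z_\lambda;z_\mu-z_\lambda)\,d\rho,$$

and the integrand has integrable positive part. If $\lambda\in\Lambda$, the right side is $G(\lambda)^T(\mu-\lambda)$. This gives the formula for $\partial\Psi(\lambda)$.

Conversely, suppose $\partial\Psi(\lambda)\neq\emptyset$. Choose $\mu_1,\dots,\mu_n\in\Lambda$ so that the vectors $\mu_i-\lambda$ form a basis. The corresponding directional derivatives are finite, so their integrands are integrable. At a finite endpoint of $(p,q)$ lying in $\operatorname{dom}\psi$, the inward derivative of $\psi$ is $-\infty$. Hence $z_\lambda\in(p,q)$ almost everywhere, and each function $(\mu_i-\lambda)^Ta\,g(z_\lambda)$ is integrable. Thus $\lambda\in\Lambda$. □

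By [19, Thms. 26.1 and 26.3], the range of $\partial\Psi$ is the nonempty open set $B=\operatorname{int}\operatorname{dom}\Psi^*$. The map $\ell=\nabla\Psi^*$ is continuous on $B$, and $\ell^{-1}(\lambda)=\partial\Psi(\lambda)$.

**LEMMA 3.2.** *We have $B=\operatorname{int}\operatorname{dom}V$. For $b\in B$, the problem $(P_b)$ has an optimal solution if and only if $b=G(\ell(b))$. The solution is then $g(z_{\ell(b)})$.*

*Proof.* The function $V$ is convex and proper, and $V^*\le\Psi$ by the Fenchel–Young inequality. For the reverse inequality, fix $\lambda$. Let $u_1,u_2,\dots$ be dense in $\operatorname{int}\operatorname{dom}\phi$, and let $S_j\uparrow S$ be sets of finite measure on which $|a|+|z_0|\le j$. For $s\in S_j$ let $x_j(s)$ be the first maximizer of $z_\lambda(s)u-\phi(u)$ in the list $\hat x(s),u_1,\dots,u_j$. Elsewhere put $x_j=\hat x$.

Then $|a|x_j$ is integrable, and the integrable functions $z_\lambda x_j-\phi(x_j)$ increase to $\psi(z_\lambda)$. Their integrals are at most $V^*(\lambda)$. Hence $V^*=\Psi$, so $\operatorname{int}\operatorname{dom}V=B$ and $V=\Psi^*$ on $B$.

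Now let $b\in B$ and $\lambda=\ell(b)$. The objective value of a feasible $x$ exceeds $V(b)=b^T\lambda-\Psi(\lambda)$ by

$$\int_S[\phi(x)+\psi(z_\lambda)-z_\lambda x]\,d\rho.$$

This vanishes exactly when $x=g(z_\lambda)$ almost everywhere, and that function is feasible exactly when $G(\lambda)=b$. □

So $B$ is the set of admissible moment vectors, and the exceptional set is

$$X=\bigcup_{\lambda\in\Gamma}\big(G(\lambda)+(N_D(\lambda)\setminus\{0\})\big)\ \subset\ \partial\Psi(\Gamma)=\ell^{-1}(\operatorname{bd}D).\tag{3.3}$$

Extend $|g|$ by $+\infty$ outside $(p,q)$, with the convention $0\cdot\infty=0$. For positive integers $L$ put

$$C_L=\Big\{\lambda\in\operatorname{bd}D\ \Big|\ |\lambda|\le L,\ \Psi(\lambda)\le L,\ \int_S|a||g(z_\lambda)|\,d\rho\le L\Big\}.\tag{3.4}$$

These sets are compact by Fatou's lemma. Their union is $\Gamma$, because $z_\lambda=\hat z$ wherever $a=0$. Clearly $|G|\le L$ on $C_L$.

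By the *compact case* we mean the setting of [1]. Here $S$ is a compact Hausdorff space, $\rho$ is a finite regular Borel measure of full support, $a$ and $z_0$ are continuous, and some $z_\lambda$ takes all its values in $(p,q)$. The Dual Constraint Qualification then holds, and

$$D=\{\lambda\mid p\le z_\lambda\le q\text{ on }S\},\qquad\operatorname{int}D=\{\lambda\mid z_\lambda(S)\subset(p,q)\}.$$

For $\lambda$ in a bounded set, $z_\lambda$ stays in a compact subinterval of $(p,q)$ on a fixed neighbourhood of the zeros of $a$. Also $\psi(z_\lambda)\le\psi(\hat z)+g(z_\lambda)(z_\lambda-\hat z)$. Therefore $\lambda\in\Lambda$ if and only if $|g(z_\lambda)|$ is integrable, and $\int|g(z_\lambda)|\,d\rho$ is bounded on each $C_L$. Lemma 3.2 and its proof are unchanged if we require $x\in L_1(\rho)$, as in [1]. Finally, the Integrability Condition of [1] is precisely the statement $\Gamma=\emptyset$.

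## 4. Primal attainment.

Formula (3.3) displays $X$ as a family of cones over $\Gamma$, which suggests adding the dimension of the base to that of the fibre. However, $\Gamma$ may be a very irregular set, the apex $G(\lambda)$ need not vary continuously, and the dimension of the cone can jump. We overcome this by moving far out along the cones, where bounded changes in the apex no longer matter. For $1\le k\le n$ put

$$\Gamma_k=\{\lambda\in\Gamma\mid\dim N_D(\lambda)\ge k\},$$

so that $\Gamma_1=\Gamma$.

**THEOREM 4.1.** *Suppose $\phi$ is of Legendre type and the Dual Constraint Qualification holds. Then each $\Gamma_k$ is σ-compact, and*

$$\dim X=\dim\partial\Psi(\Gamma)=\max\{k+\dim\Gamma_k\mid\Gamma_k\ne\emptyset\},\tag{4.2}$$

*where the maximum is read as $-1$ if $\Gamma=\emptyset$.*

*Proof.* By (3.3) we may assume $\Gamma\ne\emptyset$. Denote the maximum by $\delta$.

We first decompose $\Gamma_k$. Take a countable dense family of $k$-dimensional subspaces $W$. In each $W$ take all closed balls $Z$ with positive rational radius and centre in a fixed countable dense subset of $W\setminus\{0\}$. For positive integers $L$ and $R$ let

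$$C(W,Z,L,R)=\{\lambda\in C_L\mid Z\subset\pi_W(N_D(\lambda)\cap R\mathbb B)\}.$$

This set lies in $\Gamma_k$, and it is compact because $N_D$ has closed graph. Conversely, let $\lambda\in\Gamma_k$. For some $W$ in our family, $\pi_W$ maps the span of $N_D(\lambda)$ onto $W$. Then $\pi_WN_D(\lambda)$ contains a $k$-simplex. This simplex contains some $Z$, and its vertices lift to $N_D(\lambda)\cap R\mathbb B$ for some $R$. So these countably many compact sets cover $\Gamma_k$.

For the upper bound, apply Theorem 2.1(iii) to the restriction of $\ell$ to the compact set $\partial\Psi(C_L)\cap R\mathbb B$. The fibre over $\lambda$ lies in a translate of $N_D(\lambda)$. Hence $E_0\subset\Gamma_1$, and $E_k\subset\Gamma_k$ for $k\ge1$. The compact set therefore has dimension at most $\delta$, and $\dim\partial\Psi(\Gamma)\le\delta$ by Theorem 2.1(i).

For the lower bound, choose $k$ attaining the maximum. By Theorem 2.1(i), some $C=C(W,Z,L,R)$ has $\dim C=\dim\Gamma_k$. Let $Z$ have centre $\zeta\neq0$ and radius $\eta$. Choose $t$ with $t\eta>L+1$ and $t|\zeta|>L+1$, and let $Z'$ be the closed ball in $W$ with centre $t\zeta$ and radius one. Define the compact set

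$$K=\{b\in\partial\Psi(C)\mid|b|\le L+tR,\ \pi_Wb\in Z'\}.$$

Every $b\in K$ satisfies $|b|>L\ge|G(\ell(b))|$. Thus $K\subset X$ by Lemma 3.2.

If $\lambda\in C$ and $\xi\in Z'$, then $\xi-\pi_WG(\lambda)\in tZ$. So there is a $\nu\in N_D(\lambda)$ with $|\nu|\le tR$ and $\pi_W(G(\lambda)+\nu)=\xi$. The map $f=(\ell,\pi_W)$, which is continuous on $B$, therefore takes $K$ onto $C\times Z'$. Its fibres in $K$ are the convex sets

$$\{b\in\partial\Psi(\lambda)\mid|b|\le L+tR,\ \pi_Wb=\xi\}.$$

Lemma 2.2 and Theorem 2.1(ii) now give

$$\dim X\ge\dim K\ge\dim(C\times Z')=\dim\Gamma_k+k=\delta.\qquad\square$$

**COROLLARY 4.3.** *Under the assumptions of Theorem 4.1, the following are equivalent:*

(i) *$(P_b)$ has an optimal solution for all $b$ in a dense subset of $B$;*

(ii) *$(P_b)$ has an optimal solution for all $b$ in a dense open subset of $B$;*

(iii) *$\dim\Gamma_k<n-k$ whenever $\Gamma_k\ne\emptyset$.*

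*Proof.* By Theorem 2.1(i) and (4.2), each of (i) and (iii) says that $\partial\Psi(\Gamma)$ has no interior point. By (3.3), this set contains $X$ and is closed in $B$. □

We turn to Hausdorff measure, for which we need some control of $g$ near $q$.

**Growth Condition.** We have $p=-\infty$ and $q<+\infty$. The function $g$ is $C^1$, its derivative is bounded away from zero on bounded subsets of $(-\infty,q)$, and $(q-v)g'(v)=O(g(v))$ as $v\uparrow q$.

This holds for the Burg entropy, where $g(v)=-1/v$. It also holds for the Bose–Einstein entropy, where $g(v)=1/(e^{-v}-1)$, and for the power entropies with $g(v)=(-v)^{-\theta}$, $\theta>0$. Whenever $p=-\infty$ and $q<+\infty$ we write

$$Q_\lambda=q-z_\lambda,\qquad h(r)=g(q-r)\quad(r>0),\qquad h(0)=+\infty.$$

The map $G$ can be very rough on $\Gamma$. Nevertheless, its components tangent to any $C^2$ manifold contained in $D$ are Lipschitz on each $C_L$.

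**LEMMA 4.4.** *In the compact case, suppose the Growth Condition holds. Let $\sigma$ be a $C^2$ map from an open subset of $\mathbb R^k$ into $D$, and let $O$ be a closed ball in its domain. Then, for each $L$, the map*

$$\Phi(\xi)=\big(\partial_i\sigma(\xi)^TG(\sigma(\xi))\big)_{i=1}^k$$

*is Lipschitz on $O\cap\sigma^{-1}(C_L)$.*

*Proof.* Fix $s\in S$ and put $u(\xi)=Q_{\sigma(\xi)}(s)\ge0$. Below, $\lesssim$ denotes an inequality up to a constant independent of $s$ and of the points of $O$ involved.

The function $u$ and its first two derivatives are bounded on a neighbourhood of $O$, uniformly in $s$. For a small fixed $\tau>0$ and $\xi\in O$, Taylor's formula gives

$$0\le u(\xi-\tau\nabla u(\xi))\le u(\xi)-\tfrac12\tau|\nabla u(\xi)|^2.$$

Thus $|\nabla u|\lesssim\sqrt u$ on $O$; this is Glaeser's inequality [10]. Applying it to the gradient of $\sqrt{u+\varepsilon}$ and letting $\varepsilon\downarrow0$, we see that $\sqrt u$ is Lipschitz on $O$, uniformly in $s$.

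Let $\xi,\eta\in O$ be points where $u>0$, labelled so that $u(\xi)=r_1^2\le r_2^2=u(\eta)$ with $r_1,r_2>0$. Put $H=1+|h(r_1^2)|+|h(r_2^2)|$. The Growth Condition gives $r|h'(r)|\lesssim1+|h(r)|$ on bounded intervals. Since $h$ is monotone,

$$|h(r_1^2)-h(r_2^2)|=\int_{r_1}^{r_2}2r|h'(r^2)|\,dr\lesssim H\,\frac{r_2-r_1}{r_1}\lesssim H\,\frac{|\xi-\eta|}{r_1}.$$

As $|\nabla u(\xi)|\lesssim r_1$, we obtain

$$\begin{aligned}|\nabla u(\xi)h(r_1^2)-\nabla u(\eta)h(r_2^2)|&\le|\nabla u(\xi)|\,|h(r_1^2)-h(r_2^2)|+|\nabla u(\xi)-\nabla u(\eta)|\,|h(r_2^2)|\\&\lesssim H|\xi-\eta|.\end{aligned}$$

If $\sigma(\xi),\sigma(\eta)\in C_L$, this holds for almost every $s$, and $\int H\,d\rho$ is bounded in terms of $L$. Since $\Phi=-\int\nabla u\,h(u)\,d\rho$, integration completes the proof. □

**THEOREM 4.5.** *Let $c\ge0$. The statements below hold for topological thinness under the assumptions of Theorem 4.1. They hold for metric thinness in the compact case under the Growth Condition.*

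(i) *If $X$ is $c$-thin in $\mathbb R^n$, then each $\Gamma_k$ is $(c+k)$-thin in $\mathbb R^n$.*

(ii) *Suppose $\Gamma$ is covered by countably many $C^2$ submanifolds $M$ of $\mathbb R^n$, each contained in $D$. If $\Gamma\cap M$ is $c$-thin in $M$ for each of them, then $X$ is $c$-thin in $\mathbb R^n$.*

*Proof.* If $\lambda\in M\subset D$, then $N_D(\lambda)$ is orthogonal to the tangent space of $M$ at $\lambda$. In particular, $\Gamma_k\cap M\ne\emptyset$ forces $k\le n-\dim M$. Both topological statements now follow from (4.2) and Theorem 2.1(i).

We next prove (i) for metric thinness. Let $b$ and $b'$ lie in a compact subset of $B$, and put $\lambda=\ell(b)$ and $\mu=\ell(b')$. These multipliers lie in a bounded set. Monotonicity of $N_D$, the lower bound on $g'$, and the independence of the $a_i$ give

$$(b-b')^T(\lambda-\mu)\ge\int_S\big(g(z_\lambda)-g(z_\mu)\big)(z_\lambda-z_\mu)\,d\rho\ge\varepsilon|\lambda-\mu|^2$$

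for some $\varepsilon>0$. So $\ell$ is locally Lipschitz. For $\lambda\in\Gamma_k$, the fibre $X\cap\ell^{-1}(\lambda)$ has positive $\mathcal H^k$ measure, by (3.3). Suppose $X$ is $c$-thin. If $k>n-c$, it follows that $\Gamma_k=\emptyset$. Otherwise $\mathcal H^{n-c-k}(\Gamma_k)=0$, by Theorem 2.1(iv).

For (ii), let $M$ have dimension $k$. If $k=0$ then $\Gamma\cap M$ is empty, so assume $k\ge1$. Cover $M$ by countably many sets $\sigma(O)$, where $\sigma$ is a $C^2$ local parametrization and $O$ is a closed ball. Take each ball small enough that the rows $\partial_1\sigma(\xi)^T,\dots,\partial_k\sigma(\xi)^T$ can be completed, by constant rows, to a matrix $J(\xi)$ invertible throughout $O$.

Let $E=O\cap\sigma^{-1}(C_L)$. If $\xi\in E$ and $b\in\partial\Psi(\sigma(\xi))$, the first $k$ entries of $J(\xi)b$ form the vector $\Phi(\xi)$, because $N_D(\sigma(\xi))$ is orthogonal to $M$. Hence $\partial\Psi(\sigma(E))$ is contained in the image of $E\times\mathbb R^{n-k}$ under

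$$(\xi,y)\mapsto J(\xi)^{-1}(\Phi(\xi),y).$$

This map is locally Lipschitz by Lemma 4.4, and $E\times\mathbb R^{n-k}$ is $c$-thin in $\mathbb R^n$ by Lemma 2.4. So $\partial\Psi(\sigma(E))$ is $c$-thin. Countably many such sets cover $X$. □

In terms of Hausdorff dimension, Theorem 4.5 gives

$$\max_k\{k+\dim_H\Gamma_k\}\ \le\ \dim_HX\ \le\ \sup_M\{n-\dim M+\dim_H(\Gamma\cap M)\},\tag{4.6}$$

where terms involving empty sets are omitted. The bounds agree if $D$ is polyhedral or has $C^2$ boundary. The last example in §5 shows that the first inequality can be strict.

**The periodic case.** For trigonometric moments the cone $D$ is complicated, since a nonnegative trigonometric polynomial may have many zeros, and these may be degenerate. Symmetry allows us to avoid classifying them. The argument applies equally to other homogeneous spaces.

**DEFINITION 4.7.** The moment problem is *homogeneous* if the following hold:

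(i) $S$ is a compact smooth manifold of dimension $m\ge1$, on which a compact Lie group $\mathcal G$ acts smoothly and transitively;

(ii) $a_1,\dots,a_n$ form a basis of a $\mathcal G$-invariant space of smooth functions containing the constants, and $a:S\to\mathbb R^n$ is an embedding;

(iii) $z_0=0$, and $\rho$ is a finite Borel measure of full support.

No invariance is required of $\rho$. The main example is the torus $\mathbb R^m/2\pi\mathbb Z^m$, with the span of $\cos(k^Ts)$ and $\sin(k^Ts)$ for $k$ in a finite set that contains $0$ and generates $\mathbb Z^m$. Another is the sphere, with the polynomials of degree at most $N$, where $N\ge1$.

Suppose $p=-\infty$ and $q<+\infty$. Fix a Riemannian distance $d$ on $S$, write $h^+=\max\{h,0\}$, and for positive integers $\kappa$ define

$$U_\kappa(t)=\int_Sh^+\big(\kappa\,d(s,t)^2\big)\,d\rho(s),\qquad T_\kappa=\{t\mid U_\kappa(t)<\infty\},\qquad T=\bigcup_\kappa T_\kappa.$$

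Each $U_\kappa$ is lower semicontinuous by Fatou's lemma, so the sets $T_\kappa$ and $T$ are σ-compact. For the Burg entropy, $T$ is the set defined in §1.

**THEOREM 4.8.** *Suppose the problem is homogeneous and $\phi$ is of Legendre type, with $p=-\infty$ and $q<+\infty$. Then $X=\emptyset$ if and only if $T=\emptyset$, and otherwise*

$$\dim X=n-m+\dim T.$$

*If the Growth Condition also holds, then for every $c\in[0,m]$,*

$$\mathcal H^{n-c}(X)=0\quad\Longleftrightarrow\quad\mathcal H^{m-c}(T)=0.$$

*In particular, in that case $\dim_HX=n-m+\dim_HT$ whenever $T\ne\emptyset$.*

*Proof.* We show that, for every $c\ge0$, the set $X$ is $c$-thin in $\mathbb R^n$ if and only if $T$ is $c$-thin in $S$. The same argument serves for both kinds of thinness, with the Growth Condition assumed for the metric kind. All the assertions follow from this equivalence.

A change of basis transforms $X$ linearly. We may therefore take the $a_i$ orthonormal for the invariant probability measure on $S$. Then $a(\gamma s)=R_\gamma a(s)$ for $\gamma\in\mathcal G$, with $R_\gamma$ orthogonal, and so $Q_{R_\gamma\lambda}(\gamma s)=Q_\lambda(s)$. Since the constants lie in the span of the $a_i$, the functions $Q_\lambda$ run through this span, and we are in the compact case. We have

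$$\operatorname{bd}D=\{\lambda\mid\min Q_\lambda=0\},\qquad\Gamma=\{\lambda\in\operatorname{bd}D\mid h^+(Q_\lambda)\in L_1(\rho)\}.$$

*Suppose first that $T$ is $c$-thin.* If $\lambda\in\operatorname{bd}D$ and $Q_\lambda(t)=0$, then $t$ is a critical point of $Q_\lambda$, so $Q_\lambda\le\kappa\,d(\cdot,t)^2$ for some $\kappa$. As $h^+$ is nonincreasing,

$$\lambda\in\Gamma\ \text{ and }\ Q_\lambda(t)=0\quad\Longrightarrow\quad t\in T.\tag{4.9}$$

A compact group of real matrices is real algebraic [17]. Identifying $S$ with the orbit $a(S)$, we see that $S$, $\operatorname{bd}D$, and the relation $Q_\lambda(t)=0$ are semialgebraic.

Let $A$ be a nonempty invariant semialgebraic subset of $\operatorname{bd}D$, of dimension $k$. By semialgebraic choice there is a semialgebraic map $t:A\to S$ with $Q_\lambda(t(\lambda))=0$. By $C^2$ cell decomposition there is a semialgebraic set $A_0$, open in $A$, which is a $k$-dimensional $C^2$ submanifold on which $t$ is $C^2$, and which satisfies $\dim(A\setminus A_0)<k$. For these facts see [6, Chaps. 6 and 7].

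The set $M=\bigcup_\gamma R_\gamma A_0$ is invariant and semialgebraic. It is a $k$-dimensional $C^2$ submanifold, since each $R_\gamma A_0$ is such a submanifold and is open in $A$. Consider the maps

$$F:\mathcal G\times A_0\to M,\quad F(\gamma,\lambda)=R_\gamma\lambda,\qquad\quad F':\mathcal G\times A_0\to S,\quad F'(\gamma,\lambda)=\gamma\,t(\lambda).$$

Both are surjective submersions. For $F$ it is enough to vary $\lambda$, and for $F'$ it is enough to vary $\gamma$. The point $F'(\gamma,\lambda)$ is a zero of $Q_{F(\gamma,\lambda)}$, so (4.9) gives

$$F^{-1}(\Gamma\cap M)\subset(F')^{-1}(T).$$

Two applications of Lemma 2.4 show that $\Gamma\cap M$ is $c$-thin in $M$.

The remainder $A\setminus M$ is invariant, semialgebraic, and of smaller dimension. Starting from $A=\operatorname{bd}D$ and repeating the construction, we cover $\operatorname{bd}D$ by finitely many such manifolds $M$. By Theorem 4.5(ii), $X$ is $c$-thin.

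*Suppose conversely that $X$ is $c$-thin.* By Theorem 4.5(i), $\Gamma$ is $(c+1)$-thin in $\mathbb R^n$. Fix $\kappa$ and $t_0\in S$. Since $|a|$ is constant, the function $|a(\cdot)-a(t_0)|^2$ lies in the span of the $a_i$. Since $a$ is an embedding, this function vanishes only at $t_0$, and its Hessian there is positive definite.

Let $Q_{\lambda_0}$ be a sufficiently large multiple of this function. For $\lambda$ in a small open neighbourhood of $\lambda_0$, the implicit function theorem shows that $Q_\lambda$ has a unique minimizer $t(\lambda)$, depending smoothly on $\lambda$. Taylor's formula near $t_0$, and positivity of $Q_{\lambda_0}$ elsewhere, give

$$Q_\lambda-\min Q_\lambda\ge\kappa\,d(\cdot,t(\lambda))^2.\tag{4.10}$$

The function $\lambda\mapsto\min Q_\lambda$ has gradient $-a(t(\lambda))\ne0$. So the part of $\operatorname{bd}D$ in this neighbourhood is a smooth hypersurface $M$. For $\lambda\in M$ and $\gamma$ near the identity we have $R_\gamma\lambda\in M$ and $t(R_\gamma\lambda)=\gamma\,t(\lambda)$. Hence $t$ is a submersion from $M$ onto an open neighbourhood $O$ of $t_0$.

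By (4.10), every $\lambda\in M$ with $t(\lambda)\in T_\kappa$ lies in $\Gamma$. These points therefore form a $c$-thin subset of $M$. Lemma 2.4 shows that $T_\kappa\cap O$ is $c$-thin in $S$. Countably many such sets cover $T$, so $T$ is $c$-thin. □

## 5. Arbitrary priors, and examples.

In [1, Thm. 4.12], existence is derived from a lower bound on $\rho$ together with the condition $\liminf_{r\downarrow0}r^mh(r^2)>0$. That theorem allows general periodic functions $a_i$ and $z_0$ with Lipschitz gradients. For homogeneous problems we can replace the condition on $h$ by an exact integral test, and say what happens for every prior.

**COROLLARY 5.1.** *Under the assumptions of the first part of Theorem 4.8, put*

$$I=\int_0^1r^{m-1}h^+(r^2)\,dr.$$

(i) *If $I=\infty$, then $X$ is nowhere dense for every $\rho$. It is empty if $\rho$ dominates a positive multiple of Riemannian volume.*

(ii) *If $I=\infty$, the Growth Condition holds, and the absolutely continuous part of $\rho$ has density positive almost everywhere, then $X$ has Lebesgue measure zero.*

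(iii) *If $I<\infty$ and the Growth Condition holds, then $X$ has positive Lebesgue measure for every $\rho$.*

*Proof.* Write $ds$ and $dt$ for Riemannian volume. For any $\kappa$, the integral of $h^+(\kappa\,d(s,\cdot)^2)$ over a neighbourhood of $s$ is infinite if $I=\infty$. If $I<\infty$, its integral over $S$ is bounded uniformly in $s$.

Let $I=\infty$, and suppose $T$ has an interior point. By Baire's theorem, some $U_\kappa$ is bounded on a nonempty open set $O$. But

$$\int_OU_\kappa(t)\,dt\ge\int_O\int_Oh^+(\kappa\,d(s,t)^2)\,dt\,d\rho(s)=\infty,$$

since $\rho(O)>0$. This contradiction shows that $\dim T<m$. So $\dim X<n$, and $X$ is nowhere dense by Corollary 4.3.

Next suppose that the balls about $t$ satisfy $\liminf_{r\downarrow0}r^{-m}\rho(B(t,r))>0$. Then $\rho$ dominates a fixed positive multiple of volume on every ball centred at $t$. The superlevel sets of the integrand defining $U_\kappa(t)$ are such balls, so $t\notin T$. This applies to every $t$ in the second part of (i). In (ii) it applies to almost every $t$, by Lebesgue's differentiation theorem. Theorem 4.8 gives both conclusions.

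If $I<\infty$, then $\int_SU_1\,dt<\infty$ by Fubini's theorem. Thus $T$ has full measure, and (iii) follows from Theorem 4.8 with $c=0$. □

For the Burg entropy, $I=\infty$ exactly when $m\le2$. On the circle we can also bound the size of $X$ by the integrability of a negative power of the prior.

**COROLLARY 5.2.** *Consider a homogeneous problem on the circle with the Burg entropy and $d\rho=w\,ds$. If $w^{-\beta}$ is integrable for some $\beta\in(0,1)$, then $\mathcal H^{n-\beta}(X)=0$. The exponent $n-\beta$ cannot be lowered.*

*Proof.* If $t\in T$, then $\rho(B(t,r))=o(r^2)$ as $r\downarrow0$. Jensen's inequality gives

$$r^{\beta-1}\int_{B(t,r)}w^{-\beta}\,ds\ \ge\ r^{\beta-1}(2r)^{1+\beta}\rho(B(t,r))^{-\beta}\longrightarrow\infty.$$

For an integrable function $f$, the points $t$ with $\limsup_{r\downarrow0}r^{\beta-1}\int_{B(t,r)}|f|\,ds>0$ form an $\mathcal H^{1-\beta}$-null set [8, §2.4.3]. So $\mathcal H^{1-\beta}(T)=0$, and Theorem 4.8 applies.

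For sharpness, let $F$ be a symmetric self-similar Cantor set of dimension $\delta\in(0,1-\beta)$, and take $w=\operatorname{dist}(\cdot,F)^{1+\varepsilon}$ with $\varepsilon>0$. Then $T=F$. Summing over the gaps of $F$ shows that $w^{-\beta}$ is integrable when $\beta(1+\varepsilon)<1-\delta$. Here $\dim_HX=n-1+\delta$, which can be made arbitrarily close to $n-\beta$. □

**Examples.** We begin with the Burg entropy and trigonometric moments as in Definition 4.7, with $m\le2$. Let $d\rho=P\,ds$, where $P$ is a nonzero nonnegative trigonometric polynomial. The substitution $y=Px$ turns (1.1) into the problem of maximizing $\int P\log y\,ds$ under moment constraints on $y$, which is studied in [15] and [18]. Since $P$ vanishes to at least second order at its zeros, $T$ is exactly the zero set of $P$. Thus $X$ is empty if $P>0$. It has topological and Hausdorff dimension $n-m$ if $P$ has a finite nonempty set of zeros. If $m=2$ and $P$ vanishes on a curve, both dimensions equal $n-1$.

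More generally, let $F$ be any nonempty closed nowhere dense subset of the torus, still with $m\le2$, and let $d\rho=\operatorname{dist}(s,F)^2\,ds$. Then $T=F$. Hence $\dim_HX$ can take every value in $[n-m,n]$. If $F$ has positive measure, then $X$ is nowhere dense and yet has positive measure.

As a noncompact check on (4.2), take the Boltzmann–Shannon entropy on the real line, with Lebesgue measure, $z_0=0$, and $a=(1,s,s^2,s^3,s^4)$. Here $D$ is a half-space, and $\Gamma$ is the three-dimensional set of multipliers that give Gaussian densities. So $\dim X=4$, in agreement with the description in [13].

The final example shows that $D$ and $\Gamma$ do not determine $\dim_HX$. Take the Burg entropy on $S=[-2,2]\times[-1,1]$, with

$$a=(1,s_1,s_2),\qquad z_0=s_1^2+s_2^4,\qquad F=[-1,1]\times\{0\}.$$

Let $\rho_0$ be the sum of $\operatorname{dist}(s,F)^8\,ds$ and arc length on the boundary of $S$. Let $\rho_1$ be the sum over $j\ge1$ of the measures

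$$6^{-j}\big(1\pm\cos(4^js_1)\big)\,ds_1\quad\text{on the segments }s_2=\pm2^{-j},$$

with matching signs. We compare $\rho=\rho_0$ with $\rho=\rho_0+\rho_1$. The set $D$ is the same for both.

If $Q_\lambda\ge0$ vanishes at a point outside $F$, then $\int Q_\lambda^{-1}d\rho_0=\infty$. At a boundary point of $S$ this is due to the arc length, and at an interior point to the quadratic vanishing of $Q_\lambda$. If instead $Q_\lambda\geq0$ vanishes at $(t,0)\in F$, then its gradient vanishes there, so

$$\lambda=\lambda(t):=(-t^2,2t,0),\qquad Q_{\lambda(t)}=(s_1-t)^2+s_2^4.$$

This function dominates a fixed positive multiple of $\operatorname{dist}(s,F)^4$. Moreover,

$$\int Q_{\lambda(t)}^{-1}\,d\rho_1\le2\pi\sum_{j\ge1}(2/3)^j<\infty.$$

For both measures, therefore, $\Gamma=\{\lambda(t)\mid|t|\le1\}$. Since $Q_{\lambda(t)}$ has a single zero, $N_D(\lambda(t))$ is the ray spanned by $(1,t,0)$. Theorem 4.1 gives $\dim X=2$ in both cases, and the lower bound in (4.6) also equals $2$.

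For $\rho=\rho_0$ the map $t\mapsto G(\lambda(t))$ is Lipschitz, because

$$\big|Q_{\lambda(t)}^{-1}-Q_{\lambda(t')}^{-1}\big|\le\text{const}\cdot|t-t'|\operatorname{dist}(s,F)^{-8}.$$

Hence $\dim_HX=2$.

For $\rho=\rho_0+\rho_1$, the measure $\rho_0$ contributes nothing to the third coordinate of $G(\lambda(t))$, by symmetry in $s_2$. Using

$$\int_{\mathbb R}\frac{\cos(s/r)}{(s-t)^2+r^2}\,ds=\frac{\pi}{er}\cos(t/r),$$

we find that

$$G_3(\lambda(t))=2\sum_{j\ge1}12^{-j}\int_{-2}^2\frac{\cos(4^js)}{(s-t)^2+16^{-j}}\,ds=\frac{2\pi}{e}\sum_{j\ge1}3^{-j}\cos(4^jt)+\omega(t).$$

The remainder $\omega$ comes from the range $|s|>2$ and is Lipschitz on $[-1,1]$.

Shen [20] proved that, for an integer $N\ge2$ and $1/N<\alpha<1$, the graph of $\sum_{j\geq0}\alpha^j\cos(2\pi N^jt)$ has Hausdorff dimension $2+\log\alpha/\log N$. The interval $[-1,1]$ contains a full period of our series, and adding a Lipschitz function does not change the dimension of a graph. So the graph of $t\mapsto G_3(\lambda(t))$ has Hausdorff dimension $2-\log3/\log4$.

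The map $b\mapsto(\tfrac12\ell_2(b),b_3)$ is locally Lipschitz, by the proof of Theorem 4.5(i). It takes $X$ onto this graph, and each of its fibres in $X$ is an open ray. Theorem 2.1(iv) now gives

$$\dim_HX\ge3-\frac{\log3}{\log4}>2.$$

Thus (4.2) has no general analogue for Hausdorff dimension, even for the Burg entropy with polynomial $a$ and $z_0$.
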